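# The Price of Efficient Question Selection in Crowd Entity Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many more questions an efficient algorithm for crowd Entity Resolution (ER) must ask than the best adaptive policy. We use the model of Whang, Lofgren, and Garcia-Molina: pairwise answers are independent with known probabilities, entities are the transitive closure of the YES answers, and accuracy is expected $F_1$. We show that the price of efficiency is nearly polynomial in the number $n$ of records. Fix a small $\varepsilon>0$, and suppose that $B$ questions suffice for accuracy $1-\varepsilon$. Unless NP has randomized subexponential-time algorithms, no polynomial-time algorithm can guarantee even accuracy $2\varepsilon$ with $n^{o(1/\log\log n)}B$ questions. We then relate the price to the total influence $D$ of the instance, which is $O(\sqrt n\log n)$ and at most the expected size of the largest entity. An adaptation of the influence rule of Blanc, Lange, and Tan comes within $\varepsilon$ of the best accuracy for budget $B$, using $O(1+BD/\varepsilon)$ questions in expectation. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor $D$ cannot be replaced by $D^{1-\delta}$ for any $\delta>0$.

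## I. INTRODUCTION

Entity Resolution (ER) groups the records that describe the same real-world object. In crowd ER, a system pays people to compare pairs of records, and it must decide which comparisons are worth buying. Whang, Lofgren, and Garcia-Molina [1] formulated this decision probabilistically. They proved that expected accuracy is #P-hard to compute, and they proposed a greedy algorithm that estimates it by sampling.

Their underlying goal is high accuracy with as few questions as possible. The #P-hardness result does not tell us whether this goal is attainable, because sampling estimates accuracy very well. In this paper we ask whether any efficient algorithm can come close to the best adaptive sequence of questions.

To illustrate the difficulty, suppose that two large groups of records, $s$ and $t$, might be joined by a chain $s-a-b-t$, with many candidates for $a$ and $b$. If few pairs $a-b$ are plausible, it is enough to identify the neighbors of *either* group and search from there. If many are plausible, we should first identify the neighbors of *both*. Thus some questions substitute for each other, while others are useful only together.

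Such effects can make it hard to *find* a chain. ER, however, only needs to *predict* whether a chain exists, and when chains are plentiful the prediction needs no questions. Indeed, we will see that if all chains are short, constant overhead is enough for near-optimal accuracy. Our hardness proofs therefore build networks in which prediction is as difficult as search.

Our contributions are as follows.

- We prove that question selection is hard to approximate, even when the optimal policy is almost perfect and the algorithm needs only a small constant accuracy (Section III). Overhead $n^{o(1/\log\log n)}$ is impossible unless NP has randomized subexponential-time algorithms. Constant overhead is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a network that behaves like one expensive question and can be substituted into itself with almost no loss.
- We adapt the influence rule of [2] to expected $F_1$ (Section IV). The algorithm loses at most $\varepsilon$ in accuracy. Its overhead and its expected number of batches are both $O(1+D/\varepsilon)$, where $D$ is the total influence.
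- We prove that the exponent of $D$ in the overhead is optimal, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Section V).

## II. PRELIMINARIES

### A. ER Model

A *probability graph* $P$ has $n$ records and a probability $p_e$ for each pair $e$. The *world* $W$ contains each pair independently with probability $p_e$. We call a pair, or edge, *open* if it belongs to $W$. Asking about $e$ reveals, without error, whether it is open. The gold standard $S(W)$ is the set of pairs of distinct records joined by an open path.

For a set $O$ of pairs, let

$$F_1(O,S)=\frac{2|O\cap S|}{|O|+|S|},\qquad F_1(\emptyset,\emptyset)=1.$$

### B. Policies

A *policy* asks questions adaptively, possibly using random coins, and then outputs a set $O$ of pairs. Its *cost* is its expected number of questions, and its *accuracy* is $E[F_1(O,S(W))]$. We write $\mathrm{OPT}(B)$ for the best accuracy at cost at most $B$, with no limit on computation. An algorithm that is given $B$ and has cost $KB$ has *overhead* $K$.

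In [1], a fixed ER algorithm produces the output. Here the policy may choose any set of pairs. Our hardness results also hold if the output must be a partition, because their good policies output the transitive closure of the known open edges.

### C. The Gap Problem

Fix $0<\varepsilon<1/3$. In the problem $\mathrm{Gap}(\varepsilon,K)$, we are given $P$ and $B\ge1$ and must distinguish

$$\text{YES: }\mathrm{OPT}(B)\ge1-\varepsilon\qquad\text{from}\qquad\text{NO: }\mathrm{OPT}(KB)\le\varepsilon.$$

Suppose a polynomial-time algorithm reaches accuracy $2\varepsilon$ with overhead $K/2$ on every YES instance. Then we can solve the gap problem in randomized polynomial time by running the algorithm on sampled worlds and estimating its cost and accuracy. It therefore suffices to prove that the gap problem is hard.

## III. HARDNESS OF QUESTION SELECTION

**Theorem 3.1.** *Fix $0<\varepsilon<1/3$. There is a randomized reduction that takes a 3SAT formula of size $N$ and an integer $d\ge1$, runs in time $(Nd)^{O(d)}$, and produces an instance of $\mathrm{Gap}(\varepsilon,\Omega(1.01^d))$. Consequently, $\mathrm{Gap}(\varepsilon,K)$ has no randomized polynomial-time algorithm for*

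1. *any constant $K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*
2. *$K=2^{(\log n)^{1-\delta}}$ with fixed $\delta\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$;*
3. *any $K=n^{o(1/\log\log n)}$, unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{N^\eta})$.*

We first define what it means for a network to behave like one expensive question, and we turn such networks into ER instances. We then create a small gap in the price of a question and amplify it.

### A. Masks

A *network* is an undirected multigraph with terminals $s,t$ and independently open edges. A state of its edges is *connected* if it contains an open $s$–$t$ path. We write $\varphi(G)$ for the probability that the network $G$ is disconnected.

A *$(p,C,\eta)$-mask* of $G$ consists of two random states $X^0,X^1$ and a random bit $\omega$ with the following properties.

1. The bit is independent of $(X^0,X^1)$ and equals 1 with probability $p$.
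2. The state $X^\omega$ has the distribution of $G$, and $X^0$ is always disconnected.
3. A policy of cost $Q$ that is run on $X^\omega$ asks an edge on which $X^0$ and $X^1$ differ with probability at most $Q/C+\eta$.

The first such question is a *probe*. We call $p$ the *bias*, $C$ the *price*, and $\eta$ the *slack*. Note that $1-p\le\varphi(G)$. For example, a single edge of probability $p$ has a $(p,1,0)$-mask.

Suppose a network is assembled from parts with independent masks. We will use two facts.

- **(M1)** Property 3 holds for each part, with $Q$ the expected number of questions inside that part. This is because a policy for one part can simulate the others.
- **(M2)** Whether a part is probed, and everything that happens before its probe, does not depend on its bit. Hence, given all pairs $(X^0,X^1)$, the policy's coins, and the bits probed so far, the unprobed bits remain independent with their original biases.

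A *chain* of length $\ell$ consists of $\ell$ independent copies of a network in series.

**Proposition 3.2.** *If $G$ has a $(p,C,\eta)$-mask with $p<1$, then its chain of length $\ell$ has a mask with parameters*

$$\left(p^\ell,\ \ C\,\frac{1-p^\ell}{1-p},\ \ \eta\,\frac{\ell(1-p)}{1-p^\ell}\right).$$

*Proof:* Let $\omega=\prod_j\omega_j$. If $\omega=0$, let $\xi=(\omega_1,\ldots,\omega_\ell)$. Otherwise draw $\xi$ afresh from the distribution of this vector given $\omega=0$. Then $\xi$ is independent of $\omega$. Put $X^1=(X_j^1)_j$ and $X^0=(X_j^{\xi_j})_j$. Properties 1 and 2 hold.

When $\omega=0$, a probe of the chain is a probe of a copy whose bit is 0. By (M1) and (M2),

$$(1-p^\ell)\Pr[\text{probe}]\le\sum_j\Pr[j\text{ is probed},\ \omega_j=0]\le(1-p)(Q/C+\ell\eta).\qquad\blacksquare$$

The next proposition converts hardness of search into a mask. Consider a network assembled from masked parts. Suppose a procedure inspects all pairs $(X_j^0,X_j^1)$ and some of the bits. It then names a set of parts, the *exits*, whose bits it has not inspected. We require that the network is connected exactly when some exit has bit 1.

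Let $\Pi=\prod(1-p_j)$, with the product over the exits, so that $E[\Pi]$ is the probability of being disconnected. A policy *hits* if it probes an exit whose bit is 1.

**Proposition 3.3.** *Let $0<y<1$ and $\Pr[\Pi<y]\le\zeta<1$. Then the network has a triple $(X^0,X^1,\omega)$ with properties 1 and 2 such that $(1-\zeta)y\le\Pr[\omega=0]\le y$ and, for every policy,*

$$\Pr[\text{probe}]\le\frac{\Pr[\text{hit}]+\zeta}{1-y}.$$

*Proof:* Let $X$ be the actual state, and let $\mathcal E=\{\Pi\ge y\}$. On $\mathcal E$, let $U$ be the masks of all the parts, with the exit bits changed to 0. Off $\mathcal E$, draw $U$ afresh from its distribution given $\mathcal E$. Thus $U$ is independent of $\mathcal E$. Let $X^0$ be the state described by $U$. It is disconnected.

Set $\omega=0$ if $\mathcal E$ holds, all actual exit bits are 0, and an extra coin of probability $y/\Pi$ succeeds. Otherwise set $\omega=1$. Given $\mathcal E$ and $U$, the actual exit bits have their original distribution. Hence $\Pr[\omega=0\mid U]=y\Pr[\mathcal E]$, and $\omega$ is independent of $U$.

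If $\omega=1$, put $X^1=X$. Otherwise draw $X^1$ from the distribution of $X$ given $U$ and $\omega=1$. Then $(X^0,X^1)$ is independent of $\omega$, and $X^\omega=X$. On $\mathcal E\cap\{\omega=1\}$, a probe is a hit. Since probing is independent of $\omega$, the bound follows. ∎

### B. From Networks to Records

Put $\rho=\varepsilon/110$ and $k=\lceil\rho^{-3}\rceil$. Let $G$ be a network that is connected with probability at least $\rho/2$. We construct a probability graph $\mathrm{Star}(G)$.

Take $k$ copies of $G$ that share the terminal $s$. Put an edge of probability 1 in series with every edge, which removes parallel edges. Let $L$ be the number of records other than the $k$ copies of $t$, and call these records *light*. Using edges of probability 1, extend each copy of $t$ to a *group* of $w=8kL^2$ records. All other pairs have probability 0.

Every world has $|S|\ge kw^2/4$, and at most $2Lkw$ pairs contain a light record. These pairs therefore make up at most a fraction $1/(kL)\le\rho$ of $S$.

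**Proposition 3.4.**

*(a) Suppose a policy of cost $Y$ searches $G$ for an open $s$–$t$ path, and the probability that a path exists but is not found is at most $\rho/k$. Then $\mathrm{Star}(G)$ has $\mathrm{OPT}(kY)\ge1-\varepsilon$.*

*(b) Suppose $G$ has a $(p,C,\eta)$-mask with $p\le2\rho$ and $\eta\le\rho^2$. Then $\mathrm{Star}(G)$ has $\mathrm{OPT}(\rho^2kC)\le\varepsilon$.*

*Proof:* (a) Search every copy and output the closure of the known open edges. Precision is 1. With probability at least $1-\rho$, recall is at least $1-\rho$.

(b) Let $Z$ be the number of probed copies and $T$ the number of connected copies. By (M1), $E[Z]\le2\rho^2k$. By Chebyshev's inequality, $T\ge\rho k/4$ except with probability $8\rho^2$.

Call a pair *hidden* if it joins two different groups, at least one of which belongs to an unprobed copy. By (M2), each hidden pair in $O$ lies in $S$ with conditional probability at most $2\rho$. Hidden pairs thus contribute at most $4\rho$ to the accuracy.

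If $T\ge\rho k/4$, then $|S|\ge w^2T^2/4$. Pairs between two probed groups then make up at most a fraction $2Z/T\le8Z/(\rho k)$ of $S$, and this bound has expectation at most $16\rho$. Pairs inside a group make up at most $2k/T^2\le32\rho$, and light pairs at most $\rho$. Each class contributes at most twice its fraction to $F_1$. The accuracy is at most $4\rho+98\rho+8\rho^2\le\varepsilon$. ∎

### C. A Small Gap

Fix $\kappa=10^{-3}$. Håstad [3] proved that the following is NP-hard. Given $m$ equations, each prescribing the product of three $\pm1$ variables, distinguish whether a $1-\kappa$ fraction can be satisfied (YES) or at most a $1/2+\kappa$ fraction can be satisfied (NO). We express this gap through the two interactions described in Section I.

**Proposition 3.5.** *From such a system we can construct in polynomial time at most $16m$ types, divided into left and right types, with weights $c_u$ and coefficients $a_{uv},b_{uv}\ge0$. Each weight is a positive multiple of $1/(4m)$, and the weights on each side sum to 2. The coefficients sum to 5, and the nonzero ones are at least $1/(64m^2)$.*

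*For vectors $x,y$ with entries in $[0,1]$, indexed by the left and right types, put $c(x)=\sum_uc_ux_u$, $c(y)=\sum_vc_vy_v$, and*

$$\Phi(x,y)=\sum_{u,v}\big[a_{uv}(x_u+y_v-x_uy_v)+b_{uv}x_uy_v\big].$$

*In the YES case, some 0/1 vectors have $c(x)+c(y)=2$ and $\Phi(x,y)\ge(11-\kappa)/4$. In the NO case, all $x,y$ satisfy*

$$\Phi(x,y)\le(1+\kappa)\tfrac{43}{32}\big(c(x)+c(y)\big).\tag{1}$$

*Proof:* We start with the gadget for two-variable equations used in [3]. Multiply the left side of every equation by one common new variable. This does not change the largest satisfiable fraction, which we call $\mathrm{val}$.

For each equation, take a $4\times4$ sign matrix with orthogonal rows, such that the product along each row is the negative of the prescribed product. The Sylvester matrix, possibly with one column negated, has this property. Label the columns by the four variables and the rows by four fresh variables. A uniformly random entry of a uniformly random matrix has a column variable $i$, a row variable $j$, and a sign $\sigma$.

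If an assignment satisfies an equation, its inner products with the rows are all $\pm2$. Otherwise one is $\pm4$ and the others are 0. By bilinearity, the maximum of $E[\sigma\bar x_i\bar y_j]$ over $\bar x_i,\bar y_j\in[-1,1]$ is $(1+\mathrm{val})/4$. Since each matrix has operator norm 2, we also have

$$E[\sigma\bar x_i\bar y_j]\le\tfrac14\big(E[\bar x_i^2]+E[\bar y_j^2]\big).\tag{2}$$

The left types are $(i,\pm1)$, and the right types are $(j,\pm1)$. The weight of a type is the probability that the random entry has its variable. For $u=(i,\tau)$ and $v=(j,\tau')$, define

$$a_{uv}=\Pr[\text{the entry is }(i,j,-\tau\tau')],\qquad b_{uv}=\Pr[\text{the entry is }(i,j,\tau\tau')]+c_uc_v/4.$$

With $\bar x_i=x_{(i,1)}-x_{(i,-1)}$ and $\bar y_j$ defined likewise,

$$\Phi(x,y)=c(x)+c(y)+E[\sigma\bar x_i\bar y_j]+c(x)c(y)/4.$$

All-ones vectors give 5, which is the sum of the coefficients. Selecting one type per variable according to an optimal assignment gives the YES claim.

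In the NO case, let $z=(c(x)+c(y))/2\in[0,2]$. Using (2) and $\bar x_i^2\le x_{(i,1)}+x_{(i,-1)}$, and similarly for $\bar y_j$, we obtain

$$\Phi(x,y)\le(1+\kappa)\big(2z+\min\{z/2,\,3/8\}+z^2/4\big).$$

The last two terms in the parentheses sum to at most $11z/16$. For $z\le3/4$ this is immediate, and otherwise it is the inequality $(z-3/4)(z-2)\le0$. This proves (1). ∎

### D. Amplifying the Gap

Let $h\ge m^3$ be a sufficiently large multiple of $4m$, and let $R=h^{15}$. In this subsection, $o(1)$ refers to $h\to\infty$, uniformly in the system and in the networks involved.

The *frame* is a network of $J=\lceil(20/\kappa)\ln h\rceil$ *cells* that share only $s$ and $t$. Each cell has $h^8$ vertices of each type and the following edges.

- A vertex of type $u$ has $c_uh^7$ parallel *seed edges*, each of probability $h^{-9}/c_u$. They lead to $s$ for a left type and to $t$ for a right type.
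- Each left vertex of type $u$ is joined to each right vertex of type $v$ by one *narrow link* of probability $\kappa a_{uv}h^{-12}$, and by $h^2$ *wide links*, each of probability $\kappa b_{uv}h^{-14}$.

We omit edges of probability 0. The frame has at most $h^{20}$ edges, with probabilities in $[h^{-16},h^{-8}]$. Each cell has $c_uR$ seed edges at vertices of type $u$.

Let $G$ be a network with $\varphi=\varphi(G)\in[h^{-101},h^{-1}]$, and let $\hat\varphi$ be an estimate of $\varphi$ with relative error at most $1/h$. We form $G'$ by replacing each frame edge of probability $q$ with a chain of $\lceil\ln(1/q)/\hat\varphi\rceil$ copies of $G$. This chain is connected with probability $(1+o(1))q$.

Call a mask of $G$ *sharp* if its slack is 0 and its bias $p$ satisfies $1-p\ge(1-h^{-1/2})\varphi(G)$. A *finder* is a policy that finds an open $s$–$t$ path whenever one exists.

**Proposition 3.6.** *We have $\varphi(G')\in[h^{-101},h^{-1}]$. Moreover:*

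*(a) In the YES case, if $G$ has a finder of cost at most $Y$, then $G'$ has a finder of cost at most $RY/(1.37\kappa\hat\varphi)$.*

*(b) In the NO case, if $G$ has a sharp mask of price $C\le e^{h/2}$, then $G'$ has a sharp mask of price $RC/(1.35\kappa\hat\varphi)$.*

*Proof:* We treat the chains as the parts of $G'$. In (b), Proposition 3.2 gives each chain a mask with bias $(1+o(1))q$, price at least $(1-o(1))C/\varphi$, and slack 0. Step 1 does not use prices. When no mask is given, we apply that step with each chain's bit equal to its connectivity, drawing $X^0$ and $X^1$ from the two conditional distributions.

*1) Exits.* Call a vertex of a cell *active* if one of its seed chains is connected. Call a left vertex *live* if it is connected to $s$ after $t$ and all active right vertices are deleted. The exits are the link chains that join a live vertex to an active right vertex and whose state $X^1$ is connected. They are determined without inspecting their bits. By considering the first active right vertex on an $s$–$t$ path, we see that $G'$ is connected exactly when an exit has bit 1.

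By Chernoff bounds, the following hold together except with probability $e^{-h}$.

- In every cell, the number of active vertices of each type is within a factor $1\pm1/h$ of its mean, which is $(1+o(1))h^6$.
- At most $h^5$ link chains have bit 1. The mean is $O(h^4\log h)$.
- The total bias of the exits with two active ends is within $1/h$ of its expectation given the seed chains. This total is a sum of independent terms of size $O(h^{-12})$, with mean $O(\log h)$ when the first statement holds.

The total in the last statement is then $\lambda\pm O(\log h/h)$ for a deterministic number $\lambda=(5+o(1))\kappa J=(100+o(1))\ln h$.

An inactive live vertex lies on a link chain with bit 1. There are thus at most $h^5$ such vertices, and each contributes $O(h^{-6})$ to the total bias of the exits. It follows that $\Pi=(1\pm h^{-2/3})e^{-\lambda}$ except with probability $e^{-h}$. Hence $\varphi(G')=E[\Pi]=h^{-100+o(1)}$.

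Apply Proposition 3.3 with $y=(1-h^{-2/3})e^{-\lambda}$ and $\zeta=e^{-h}$. The resulting bit is 0 with probability at least $(1-h^{-1/2})\varphi(G')$, as sharpness requires.

*2) The YES case.* To *test* a chain, run the finder on its copies until one fails. This costs at most $Y/\varphi$. The decision to test a chain is independent of its state, so it suffices to count tests.

Select the types given by Proposition 3.5, and process the cells in order until a path is found. In each cell, do the following.

1. Test the seed chains of the selected types.
2. Test all narrow links at the active vertices just found, and all wide links between them.
3. For each narrow link found to be connected, test the seed chains at its other end.

The first step takes $2R$ tests. The others take $O(m^2h^{14})+O(h^4\cdot h^7)=o(R)$ tests in expectation.

We find every connected link between active vertices that is narrow with a selected end, or wide with two selected ends. With probability $1-o(1)$ over the seed chains, the probabilities of these links sum to $(1+o(1))\kappa\Phi(x,y)$. A cell therefore succeeds with probability at least

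$$1-e^{-\kappa(11-\kappa)/4}-o(1)\ge2.745\kappa.$$

If all cells fail, test every remaining chain. This happens with probability at most $(1-\kappa)^J\le h^{-20}$. The expected number of tests is at most $(2+o(1))R/(2.745\kappa)+1$, which proves (a).

*3) The NO case.* By averaging over coins, it suffices to treat a deterministic policy. We may assume that it asks a question, so its cost is $Q\ge1$. By (M1), the expected number $T$ of probed chains satisfies

$$T\le(1+o(1))\varphi Q/C.\tag{3}$$

Call a vertex *seeded* if one of its seed chains has bit 1, and *known* once such a chain has been probed. Except with probability $e^{-h}$, every cell has at most $\bar n=(1+o(1))h^6$ seeded vertices of each type. We count hits on this event, which depends only on the bits of seed chains.

A hit is a probe of a link chain $e$ with bit 1. The right end of $e$ is seeded. Its left end is either seeded or lies on another link chain with bit 1. At the time of the probe, one of the four cases below applies. None depends on the bit of $e$. By (M2), we may therefore bound each case by the expected total bias of the chains probed in that case.

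*Case 1: the left end lies on another, unprobed, link chain with bit 1.* This has conditional probability $O(h^{-4})$, the total bias of the links at a vertex. The bias of $e$ is $O(h^{-12})$. The contribution is $O(h^{-16}T)$.

*Case 2: the left end lies on a previously probed link chain with bit 1, and the right end is seeded.* The expected number of such left ends is $O(h^{-12}T)$. The links from each of them to seeded vertices have total bias $O(h^{-6})$. The contribution is $O(h^{-18}T)$.

*Case 3: both ends are seeded, and $e$ is narrow with two unknown ends or wide with an unknown end.* Unknown vertices are seeded independently, each with conditional probability $O(h^{-2})$. A narrow probe contributes $O(h^{-12}h^{-4})$, and a wide probe contributes $O(h^{-14}h^{-2})$. The total is $O(h^{-16}T)$.

*Case 4: both ends are seeded, and $e$ is narrow with a known end or wide with two known ends.* In a given cell, let $\bar nx_u$ and $\bar ny_v$ be the final numbers of known vertices of types $u$ and $v$. At most $\bar n^2(x_u+y_v-x_uy_v)$ seeded pairs of these types have a known end, and $\bar n^2x_uy_v$ have two. The total bias in this cell is thus at most $(1+o(1))\kappa\Phi(x,y)$.

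If $T_u$ seed chains of type $u$ are probed in the cell in expectation, then

$$c_uE[x_u]\le(1+o(1))\,T_uh^{-9}/\bar n=(1+o(1))\,T_u/R,$$

and the same holds for right types. Inequality (1) holds for every outcome, and its right side is linear. Taking expectations and summing over cells bounds this case by $(1+o(1))\kappa(1+\kappa)\frac{43}{32}T/R$.

The first three cases contribute $o(T/R)$, so $\Pr[\text{hit}]\le1.346\,\kappa T/R+e^{-h}$. Proposition 3.3 and (3) now give

$$\Pr[\text{probe of }G']\le\frac{1.35\,\kappa\hat\varphi}{RC}\,Q.$$

Here the terms $e^{-h}$ are absorbed because $Q\ge1$ and $C\le e^{h/2}$. This proves (b). ∎

### E. Proof of Theorem 3.1

Reduce the formula to a system of $m=N^{O(1)}$ equations. Choose $h=(md)^{O(1)}$ as above, with $h\ge d^3$ and $h$ large in terms of $\varepsilon$.

Let $G_0$ be one edge of probability $1-1/h$. It has a finder of cost $Y_0=1$ and a sharp mask of price $C_0=1$. Put $G_{i+1}=G_i'$. We obtain each estimate $\hat\varphi$ from $h^{O(1)}$ samples, and all estimates are accurate with high probability. Each level multiplies the size by $h^{O(1)}$.

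Define $Y_i$ and $C_i$ by the formulas of Proposition 3.6. The reduction can compute both sequences. We have $C_i\le h^{O(d)}\le e^{h/2}$ and

$$C_d/Y_d=(1.37/1.35)^d\ge1.01^d.$$

Let $\hat\varphi$ estimate $\varphi(G_d)$, and let $G$ be a chain of $\lceil\ln(1/\rho)/\hat\varphi\rceil$ copies of $G_d$. It is connected with probability $(1+o(1))\rho$. In the YES case it has a finder of cost at most $2Y_d/\hat\varphi$. In the NO case it has a mask with bias at most $2\rho$, price $C_d/(2\hat\varphi)$, and slack 0. By Proposition 3.4, $\mathrm{Star}(G)$ with $B=2kY_d/\hat\varphi$ is an instance of $\mathrm{Gap}(\varepsilon,\rho^2\,1.01^d/4)$.

Pad the instance with isolated records so that $\log n=\Theta(d\log(Nd))$. For statement 1, take $d$ constant. For statement 2, take $d=\lceil(\log N)^{2/\delta}\rceil$, so that $(\log n)^{1-\delta}=o(d)$. For statement 3, take $d=\lceil N^{\eta/2}\rceil$ for any fixed $\eta>0$. Then $d=\Omega(\log n/\log\log n)$, and every polynomial in $n$ is at most $2^{N^\eta}$ for large $N$. ∎

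The construction also applies to a single pair of records.

**Corollary 3.7.** *Fix $\varepsilon>0$. For the same factors $K$ and under the same assumptions, no randomized polynomial-time algorithm distinguishes the following cases, given a network whose edges all have the same probability and a budget $B$:*

- *connectivity of $s$ and $t$ can be decided without error at cost $B$;*
- *every policy of cost $KB$ decides it correctly with probability at most $1/2+\varepsilon$.*

*Proof:* Use a chain of $\lceil\ln2/\hat\varphi\rceil$ copies of $G_d$, with $B=2Y_d/\hat\varphi$. In the NO case, its price is $\Omega(C_d/\hat\varphi)$. Its bias and its connection probability are both $1/2+o(1)$, so its bit equals its connectivity with probability $1-o(1)$. By (M2), a policy is correct with probability at most $1/2+o(1)+\Pr[\text{probe}]$. ∎

## IV. A CROWD ER ALGORITHM

The greedy algorithm of [1] scores a question by how much its answer improves the output. We instead score it by how much its answer can change the gold standard. The rule and its potential-function analysis are due to Blanc, Lange, and Tan [2], for Boolean functions of uniform bits. We adapt them to $F_1$, arbitrary probabilities, and batches.

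### A. Influence

For a pair $e$, define

$$d_e(W)=1-\frac{|S(W\setminus e)|}{|S(W\cup e)|},\qquad I_e=p_e(1-p_e)E[d_e(W)],\qquad D=\sum_eI_e.$$

We call $I_e$ the *influence* of $e$ and $D$ the *total influence*. For example, take three records with $p_{ab}=1$, $p_{bc}=1/2$, and $p_{ac}=1/4$. Then $d_{bc}=2/3$ if $a-c$ is closed, and $d_{bc}=0$ otherwise. Hence $I_{bc}=1/8$. Similarly $I_{ac}=1/16$, so $D=3/16$.

**Proposition 4.1.** *$D$ is at most the expected size of the largest entity, and $D\le\sqrt n\,(\ln n+1/2)$.*

*Proof:* Since $d_e$ does not depend on the state of $e$, we have $D\le E[\sum_{e\in W}d_e(W)]$. This sum is the average, over pairs in $S(W)$, of the number of edges whose removal separates the pair. That number is at most the length of a path between the two records.

For the second bound we use the argument of [4]. Let $g(W)=\sum_{j=1}^{|S(W)|}1/j$. Then $d_e\le g(W\cup e)-g(W\setminus e)$, so

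$$D\le\mathrm{Cov}\Big(g,\ \sum_e(1_{e\in W}-p_e)\Big).$$

Ask all pairs in a fixed order, skipping those already known to be connected. The answers determine $g$, so the covariance is unchanged if we sum only over the pairs asked. That sum is a martingale. Its variance is at most the expected number of YES answers, which is at most $n$. Since $0\le g\le1+2\ln n$, Cauchy–Schwarz gives the bound. ∎

The next statement is the hybrid argument of O'Donnell, Saks, Schramm, and Servedio [5], applied to $F_1$.

**Proposition 4.2.** *A policy that asks each pair $e$ with probability $\delta_e$ has accuracy at most $\mathrm{OPT}(0)+4\sum_e\delta_eI_e$.*

*Proof:* Let $S\subseteq S'\neq\emptyset$. Replacing $S$ by $S'$ raises $F_1(O,\cdot)$ by at most $2|S'\setminus S|/|S'|$ and lowers it by at most $|S'\setminus S|/|S'|$. Hence changing $e$ changes $F_1$ by at most $2d_e$, whatever $O$ is.

Fix the policy's coins. Let $e_1,\ldots,e_T$ be its distinct questions on $W$, and let $W'$ be an independent world. Let $W^j$ agree with $W$ on $e_{j+1},\ldots,e_T$ and with $W'$ elsewhere. Then $(O,W^0)$ is distributed as $(O,W)$, while $W^T=W'$ is independent of $O$.

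Condition on $T\ge j$ and on the first $j-1$ answers, which determine $e_j$. The world $W^{j-1}$ has the original distribution, and $W^j$ is obtained from it by resampling $e_j$. This step changes $F_1$ by at most $4I_{e_j}$ in expectation. Summing over $j$ proves the claim. ∎

### B. The Algorithm

We may assume $1\le B\le n^2$.

**Algorithm 1: Influence Batches**

*Input:* a probability graph $P$, a budget $B$, and $\varepsilon\in(0,1)$.

1. Set $\theta=\varepsilon/(16B)$.
2. By sampling $d_e$, estimate every current influence within $\theta/(4n^2)$.
3. Let $A$ be the set of pairs whose estimates are at least $\theta$.
4. If the estimates on $A$ sum to more than $\varepsilon/16$, ask all of $A$ in one batch. Replace their probabilities by the answers, and return to Step 2.
5. Otherwise sample $O(n^2/\varepsilon^2)$ worlds, and output a set $O$ with the highest average $F_1$ on them.

**Theorem 4.3.** *Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and its accuracy is at least $\mathrm{OPT}(B)-\varepsilon$. In expectation it asks at most $1+32BD/\varepsilon$ questions in at most $1+32D/\varepsilon$ batches.*

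*Proof:* Step 5 takes polynomial time by the method of [6]. For each size $j\ge1$, the best set consists of the $j$ pairs $e$ with the largest sample mean of $2\cdot1_{e\in S}/(j+|S|)$. We compare these sets and the empty set.

Answered pairs have estimate 0, so there are at most $n^2$ batches. By Hoeffding's inequality, with suitable polynomial sample sizes, two things hold except with probability $\varepsilon/(16n^2)$: all estimates in Step 2 are accurate, and Step 5 estimates the accuracy of every set within $\varepsilon/8$.

Asking a batch sets its influences to 0 and preserves every other influence in expectation. The influences of the questions, measured when they are asked, therefore have expected sum at most $D$. With accurate estimates, each question has influence at least $\theta/2$, and each batch has total influence at least $\varepsilon/32$. Inaccurate runs add at most 1 to either expected count. This proves both counting bounds.

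Now take any policy of cost at most $B$, run on the same world. Condition on the run of Algorithm 1, and let $Q$ be the policy's conditional cost. The conditional world is again a product distribution. With accurate estimates, Proposition 4.2 shows that the policy's conditional accuracy exceeds that of the best fixed output by at most

$$4(\theta Q+\varepsilon/16+\theta/4).$$

Since $E[Q]\le B$, this has expectation at most $9\varepsilon/16$. Step 5 loses at most $\varepsilon/4$, and inaccurate runs lose at most $\varepsilon/16$. ∎

## V. OPTIMALITY OF THE INFLUENCE FACTOR

The Small-Set Expansion Hypothesis (SSEH) [7] states that for every $\eta>0$ there is a volume $\nu>0$ for which the following is NP-hard: distinguish regular graphs with a vertex set of volume $\nu$ and edge expansion at most $\eta$ from those in which every set of that volume has expansion at least $1-\eta$.

**Theorem 5.1.** *Assume SSEH, and fix $\varepsilon\in(0,1/3)$ and $\delta\in(0,1)$. For every sufficiently large constant $\Delta$, the problem $\mathrm{Gap}(\varepsilon,\Delta^{1-\delta})$ is NP-hard on probability graphs with $D\le\Delta$.*

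### A. Walks in Small Sets

View a weighted graph as a symmetric distribution $H$ on $V\times V$ with marginal $\mu$. We also write $H$ for its random-walk operator on $L^2(\mu)$.

We use Theorem 3.5 of Raghavendra, Steurer, and Tulsiani [8] with a fixed small noise rate, together with the standard hypercontractive bound on Gaussian noise stability. Under SSEH, it gives an absolute constant $c\in(0,1]$ such that the following cases are NP-hard to distinguish for every large integer $q$.

- **YES:** Some $V^*\subseteq V$ has $1/(2q)\le\mu(V^*)\le2/q$ and $H(V^*,V^*)\ge\mu(V^*)/3$.
- **NO:** Every $U\subseteq V$ has $H(U,U)\le\mu(U)^{1+c}+q^{-3}$.

We have weakened the constants so that, after rounding, all weights can be taken to be multiples of $1/N$ for a polynomially bounded $N$. We discard vertices of weight 0.

Fix an odd integer $r\ge1+8/(c\delta)$, and put $\alpha=q^{-\delta}$. Implicit constants in this section may depend on $\varepsilon$ and $\delta$, but not on $q$. For a stationary walk $v_1,\ldots,v_r$, define

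$$\Psi(x)=E[x(v_1)\cdots x(v_r)].$$

**Proposition 5.2.** *In the YES case, $\Psi(1_{V^*})\ge3^{1-r}/(2q)$. In the NO case, every $x:V\to[0,1]$ with $E_\mu[x]\le\alpha$ has $\Psi(x)=O(q^{-2})$.*

*Proof:* In the YES case, the unit vector $1_{V^*}/\sqrt{\mu(V^*)}$ has Rayleigh quotient at least $1/3$ for $H$ restricted to $V^*$. Since $r-1$ is even, Jensen's inequality for its spectral measure gives $\Psi(1_{V^*})\ge\mu(V^*)3^{1-r}$.

In the NO case, let $U=\{v:x(v)>\sqrt\alpha\}$, so that $\mu(U)\le\sqrt\alpha$. Choose a maximal $T\subseteq U$ with $H(T,T)\ge2\alpha^{c/2}\mu(T)$. The NO condition gives $\mu(T)\le q^{-3}\alpha^{-c/2}\le q^{-2}$. By maximality, every $A\subseteq U\setminus T$ has $H(A,A)\le2\alpha^{c/2}\mu(A)$.

We now use the usual Cheeger argument. Let $g\ge0$ be supported on $U\setminus T$, and draw $(u,v)$ from $H$. By Cauchy–Schwarz and integration over the level sets of $g^2$,

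$$\langle g,Hg\rangle\le\sqrt{E[\min\{g(u),g(v)\}^2]\;E[\max\{g(u),g(v)\}^2]}\le2\alpha^{c/4}\|g\|^2.$$

Set $x$ to 0 on $T$, which changes $\Psi(x)$ by at most $rq^{-2}$. For a nonnegative unit vector $f$, the part of $\sqrt x f$ outside $U$ has norm at most $\alpha^{1/4}$. The nonnegative symmetric operator $\sqrt xH\sqrt x$ thus has norm at most $2\alpha^{c/4}+3\alpha^{1/4}\le5\alpha^{c/4}$. Its $(r-1)$-st power has norm $O(q^{-2})$, and this norm bounds $\Psi(x)$. ∎

### B. A Layered Network

Let $h\ge N^{10}$ be a large multiple of $N$. Now $o(1)$ refers to $h\to\infty$ with $q$ fixed, uniformly in $H$, so a polynomial value of $h$ suffices. "With high probability" means with probability $1-o(1)$. Put

$$\beta=h^{-2},\quad M=\beta^{-(2r+1)},\quad R=M^3,\quad \nu_i=M\beta^{2i-1},\quad\Lambda=\lceil3^rq\ln q\rceil.$$

Thus $\nu_r=h^4$ and $\nu_{r+1}=1$.

A *$(\lambda,p)$-bundle* consists of $\lceil\lambda/p\rceil$ parallel edges with equal probabilities that sum to $\lambda$. All our nonempty bundles have $\lambda\ge p$, so their edge probabilities lie in $[p/2,p]$.

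The network $G$ has $r$ layers. Each layer has $\mu(v)M$ *gates* of type $v$, for each $v\in V$.

- A gate has an input vertex and an output vertex, joined by a $(\beta,\beta M/R)$-bundle. It is *open* if one of these edges is open. All inputs in layer 1 are identified with $s$.
- For $i<r$, each output of type $u$ in layer $i$ is joined to each input of type $v$ in layer $i+1$ by a $\big(\frac{\beta H(u,v)}{\mu(u)\mu(v)M},\frac{h\nu_{i+1}}R\big)$-bundle. These edges are the *$i$-links*.
- Each output in layer $r$ is joined to $t$ by a $(\Lambda\beta^2,h/R)$-bundle of *$r$-links*.

Each layer has $R$ gate edges. Apart from $r$-links, the probabilities of the links at any vertex sum to at most $\beta$.

Call a path *forward* if it passes through the layers in order. The forward $s$–$t$ paths have $2r$ edges, and their probabilities sum to $\Lambda$. Every other simple $s$–$t$ path has $j>2r$ edges. The probabilities of those with $j$ edges sum to at most

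$$M\beta\,(2\beta)^{j-2}\,\Lambda\beta^2=\Lambda2^{j-2}\beta^{j-2r}.$$

Hence, with high probability, all open $s$–$t$ paths are forward. Summing over all simple $s$–$t$ paths $\gamma$ gives

$$\sum_\gamma|\gamma|\Pr[\gamma\text{ is open}]=2r\Lambda+o(1).\tag{4}$$

Fix $U\subseteq V$, and call a gate *reached* if an open forward path through types in $U$ leads to its output. Suppose $\mu(v)\nu_if_i(v)$ gates of type $v$ are reached in layer $i$. Then gates of type $v\in U$ in layer $i+1$ are reached independently, each with probability $(1+o(1))(\nu_{i+1}/M)(Hf_i)(v)$. The deviations of the counts from their means sum to $O(N\sqrt{\nu_{i+1}})=o(\nu_{i+1})$ in expectation. By induction, with high probability,

$$\text{the number of reached gates in layer }r\text{ is }(\Psi(1_U)+o(1))\nu_r.\tag{5}$$

Treat single edges as parts. Take as exits the $r$-links at outputs that are connected to $s$ without using $r$-links. The path count above shows that non-forward paths account for $o(\nu_r)$ such outputs in expectation. By (5) with $U=V$, we have $\Pi=e^{-\Lambda}+o(1)$ with high probability. In particular, $\varphi(G)=e^{-\Lambda}+o(1)$.

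**Proposition 5.3.** *In the YES case, a policy of cost $O(R/q)$ searches $G$ and misses an existing path with probability $o(1)$. In the NO case, $G$ has a mask with bias $1-e^{-\Lambda}+o(1)$, price $\alpha R/4$, and slack $O(\ln q/q)$.*

*Proof:* To *explore* $U$, first ask all edges of gates with types in $U$. Then, layer by layer, ask the links from reached gates to open gates with types in $U$, and finally the links from reached gates to $t$. The $i$-links asked have expected total probability at most $\nu_{i+1}$, or $\Lambda$ when $i=r$. The cost is therefore $r\mu(U)R+o(R)$.

In the YES case, explore $V^*$. By (5) and Proposition 5.2, this fails to find a path with probability at most $e^{-\Lambda\Psi(1_{V^*})}+o(1)\le1/q$. If it fails, explore $V$. The additional gate questions cost at most $rR/q$ in expectation, and all link questions cost $o(R)$. If an open forward path exists, this policy finds one.

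In the NO case, first consider a policy that always asks at most $\alpha R/2$ questions. We show that it hits with probability $O(\ln q/q)$.

*1) Marking gates.* A gate is *known* once an open edge of it has been asked. We regard $t$ as a known gate with no edges. A gate in layer 1 becomes *marked* when it becomes known. When a link from gate $y$ to gate $z$ is asked, we call it

- *regular* if $y$ is marked and $z$ is known;
- *lucky* if some unasked edge in $y$, in $z$, or among the links entering $y$ is open.

An open link that is regular or lucky marks $z$.

On an open forward $s$–$t$ path, every link that is asked marks its head. To see this, use induction along the path. If the link is not lucky, then the path's edges in its two gates have already been asked, and so has the preceding link, if there is one. The link is therefore regular. Thus, except with probability $o(1)$, a hit implies that $t$ is marked.

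The expected number of open lucky $i$-links is at most $R\cdot(h\nu_{i+1}/R)\cdot3\beta=o(\nu_{i+1})$.

*2) Counting marks.* At the end of the run, let layer $i$ have $\mu(v)\beta Mx_i(v)$ known gates and $\mu(v)\nu_if_i(v)$ marked gates of type $v$. Then $f_1=x_1$.

With high probability every $x_i(v)\le2$, since the numbers of open gates are concentrated. The number of open gate edges found is dominated by a binomial variable of mean at most $\alpha\beta M/2$. Hence also $\sum_iE_\mu[x_i]\le\alpha$ with high probability.

Let $i<r$. The probabilities of the regular $i$-links into type $v$ sum to at most

$$\sum_u\mu(u)\nu_if_i(u)\cdot\mu(v)\beta Mx_{i+1}(v)\cdot\frac{\beta H(u,v)}{\mu(u)\mu(v)M}=\mu(v)\nu_{i+1}\,x_{i+1}(v)(Hf_i)(v).$$

Condition on the policy's coins and on all edges other than the $i$-links. Whether the next question is a regular $i$-link is then determined by the earlier answers. The number of open regular $i$-links into type $v$, minus the sum of the probabilities of all regular $i$-links into that type, is thus a martingale. Its variance is at most $h\nu_{i+1}$. Summed over types, the expected absolute deviation is at most $N\sqrt{h\nu_{i+1}}=o(\nu_{i+1})$.

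Adding the lucky links, we obtain, with high probability,

$$f_{i+1}\le x_{i+1}\cdot Hf_i+g_i,\qquad g_i\ge0,\quad E_\mu[g_i]=o(1).$$

Put $x=\frac12\max_ix_i$. Iterating and applying Proposition 5.2 gives

$$E_\mu[f_r]\le2^r\Psi(x)+o(1)=O(q^{-2}).$$

*3) The last links.* With high probability, the regular $r$-links therefore have total probability at most some fixed $\tau=O(\Lambda q^{-2})$. Condition on the coins and on all edges other than the $r$-links. The chance of asking an open regular $r$-link while their running total is at most $\tau$ is at most $\tau$. An open lucky $r$-link occurs with probability $o(1)$. Hence the policy hits with probability $O(\ln q/q)$.

Truncating an arbitrary policy of cost $Q$ and using Markov's inequality now gives

$$\Pr[\text{hit}]\le2Q/(\alpha R)+O(\ln q/q).$$

Proposition 3.3, with $y=e^{-\Lambda}-o(1)$ and $\zeta=o(1)$, gives the mask. ∎

### C. Proof of Theorem 5.1

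Let $G^*$ be a chain of $\ell=\lceil e^\Lambda\ln(1/\rho)\rceil$ copies of $G$. Choose $q$ large and then $h$ large. The chain is connected with probability between $\rho/2$ and $2\rho$. Since $\ell$ is a constant, the construction takes polynomial time.

In the YES case, search the copies until a search fails. This costs $O(Re^\Lambda/q)$ and misses an existing path with probability $o(1)$. In the NO case, Proposition 3.2 gives a mask with bias at most $2\rho$, price $\Omega(\alpha Re^\Lambda)$, and slack $O(\ln q/q)\le\rho^2$. By Proposition 3.4, $\mathrm{Star}(G^*)$ has gap $\Omega(q^{1-\delta})$.

It remains to bound $D$. Call an edge *pivotal* if changing it changes $s$–$t$ connectivity. If $e$ is closed and pivotal in $G$, then $G$ is disconnected and some $s$–$t$ path through $e$ is otherwise open. The first event is decreasing and the second is increasing. Harris's inequality [9] gives

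$$p_e(1-p_e)\Pr[e\text{ is pivotal}]\le\varphi(G)\sum_{\gamma\ni e}\Pr[\gamma\text{ is open}].$$

By (4), the corresponding quantities for $G^*$ sum to at most $\ell\varphi(G)(2r\Lambda+o(1))=O(\Lambda)$.

In $\mathrm{Star}(G^*)$, light pairs contribute at most $1/(kL)$ to each $d_e$, and at most $L$ edges are uncertain. An edge affects other pairs only if it is pivotal for its copy of $G^*$. If $T$ other copies are connected, these pairs contribute at most $2/(T+1)$ to $d_e$. The binomial variable $T$ is independent of that copy and satisfies $E[1/(T+1)]\le2/(k\rho)$. Summing over the $k$ copies gives $D=O(\Lambda)=O(q\ln q)$.

Finally, take $q=\lfloor\Delta/\ln^2\Delta\rfloor$, and run the construction with $\delta/2$ in place of $\delta$. For large $\Delta$, we have $D\le\Delta$ and a gap of at least $\Delta^{1-\delta}$. ∎

## VI. RELATED WORK

Our model and objective come from [1], which evaluates its algorithms experimentally. References [10], [11] minimize the number of questions needed for complete resolution when the answers themselves are transitive, and [11] proves NP-hardness in that model. Reference [12] analyzes ER heuristics under a generative model of similarities, and [13], [14] select questions when workers make errors. In comparison, we measure expected $F_1$ against the best adaptive policy on an arbitrary probability graph.

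Connectivity has also been studied in sequential testing (see [15] for a survey). Deciding $s$–$t$ connectivity without error at minimum expected cost is NP-hard [16], and computing the optimal cost is #P-hard [17]. These results concern exact optimization and complete certificates. Corollary 3.7 gives a nearly polynomial gap that persists when the algorithm need only beat a random guess. Complete recovery behaves differently: a Kruskal-type order is optimal for determining the number of components [18], which requires the same information as determining the components themselves.

The closest algorithmic work is by Blanc, Lange, and Tan [2]. For a Boolean function $f$ of uniform bits, they obtain error $O(\varepsilon)$ with overhead $\mathrm{Inf}(f)/\varepsilon^2$ relative to the best policy of error $\varepsilon$. They show that the dependence on influence is essentially tight for their strategy, relate black-box improvements to learning decision trees, and ask whether access to a representation of $f$ helps. Theorem 5.1 shows that, for ER, even an explicit undirected graph does not allow a better exponent under our assumptions.

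Substituting a two-terminal network into itself goes back to Moore and Shannon [19], and amplifying hardness by substitution is familiar from the longest path problem [20]. Masks are related to the couplings used in composition theorems for randomized query complexity [21]. What we add is a construction of masks inside undirected random graphs whose loss under substitution is smaller than an NP-hard gap.

## VII. CONCLUSION

We have studied the price of efficient question selection when answers are independent and entities are obtained by transitive closure. Unless NP has randomized subexponential-time algorithms, overhead $n^{o(1/\log\log n)}$ cannot guarantee even a small constant accuracy. For a fixed additive loss in accuracy, asking influential pairs has overhead $O(1+D)$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this exponent of $D$ is optimal.

Two quantitative questions remain. In terms of $n$ alone, a gap separates our lower bound from the upper bound $O(\sqrt n\log n)$. Our hard instances also contain large entities, so they do not determine the best overhead as a function of entity size.

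## References

[1] S. E. Whang, P. Lofgren, and H. Garcia-Molina, "Question selection for crowd entity resolution," *PVLDB*, 2013.

[2] G. Blanc, J. Lange, and L.-Y. Tan, "Query strategies for priced information, revisited," *SODA*, 2021.

[3] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[4] R. O'Donnell and R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, 2007.

[5] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio, "Every decision tree has an influential variable," *FOCS*, 2005.

[6] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier, "An exact algorithm for F-measure maximization," *NIPS*, 2011.

[7] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," *STOC*, 2010.

[8] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," *CCC*, 2012. Theorem numbering follows arXiv:1011.2586.

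[9] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[10] J. Wang, G. Li, T. Kraska, M. J. Franklin, and J. Feng, "Leveraging transitive relations for crowdsourced joins," *SIGMOD*, 2013.

[11] N. Vesdapunt, K. Bellare, and N. Dalvi, "Crowdsourcing algorithms for entity resolution," *PVLDB*, 2014.

[12] A. Mazumdar and B. Saha, "A theoretical analysis of first heuristics of crowdsourced entity resolution," *AAAI*, 2017.

[13] V. Verroios and H. Garcia-Molina, "Entity resolution with crowd errors," *ICDE*, 2015.

[14] V. K. Yalavarthi, X. Ke, and A. Khan, "Select your questions wisely: For entity resolution with crowd errors," *CIKM*, 2017.

[15] T. Ünlüyurt, "Sequential testing problem: A follow-up review," arXiv:2511.15742, 2025.

[16] L. Fu, X. Fu, Z. Xu, Q. Peng, X. Wang, and S. Lu, "Determining source–destination connectivity in uncertain networks: Modeling and solutions," *IEEE/ACM Trans. Netw.*, 2017.

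[17] M. Guo, J. Li, A. Neumann, F. Neumann, and H. Nguyen, "Limited query graph connectivity test," arXiv:2302.13036, 2023.

[18] H. Diwan, L. Hellerstein, S. Khanna, and J. Song, "Stochastic minimum spanning tree identification with binary weights," arXiv:2610.40844, 2026.

[19] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, 1956.

[20] D. Karger, R. Motwani, and G. D. S. Ramkumar, "On approximating the longest path in a graph," *Algorithmica*, 1997.

[21] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal, "A composition theorem for randomized query complexity via max-conflict complexity," *ICALP*, 2019.
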